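# Locating the Memory Barrier to Reinforcement Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a tabular episodic Markov decision process (MDP), optimistic Q-learning learns from any sequence of initial states while storing little more than one Q-function. With $d$ linear features and horizon $H$, the analogous budget is $O(dH)$ numbers. Existing algorithms need far more, because they retain past data, or past policies and covariance matrices. This paper asks whether the extra storage is necessary for polynomial sample complexity, and obtains opposite answers in two standard models.

In linear MDPs it is unnecessary. We give a first-order algorithm with space complexity $O(dH)$ that reaches average regret $\varepsilon$ after polynomially many episodes, for every pre-assigned sequence of initial states and with no coverage assumption. Its main tool is a reweighting of future episodes that simulates resets to a state-action pair visited only once.

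When only the optimal Q-function is linear, storing raw experience can be unavoidable. We construct MDPs with $b$-bit states, a constant suboptimality gap and transitions of rank three, which become linear MDPs once a single action is deleted. A learner that stores $O(d)$ states solves them in $O(d)$ episodes. Every learner with $o(bd)$ bits of memory needs $2^{\Omega(\min\{d,H\})}$ episodes, and $b$ may be exponential in $d$.

## 1 Introduction

A value function with few parameters promises two savings: it should take few samples to learn and little space to store. The second does not automatically extend to the learning process, which may have to remember much more than the function it is looking for.

For tabular MDPs with $S$ states and $A$ actions, the two savings are compatible. Following Strehl et al. (2006) and Jin et al. (2018), call an algorithm *model-free* if it uses $o(S^2AH)$ space. Sharpening Zhang et al. (2020), Li, Shi, Chen and Chi (2021) showed that $O(SAH)$ space suffices for near-minimax regret after $SA\,\mathrm{poly}(H)$ samples, even when an adversary assigns the initial states. They proposed linearly parameterized and linearly realizable MDPs as the next cases to understand.

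### 1.1 Model-free RL with features? A memory barrier

The tabular case corresponds to $d=SA$. One $d\times d$ matrix per step is therefore already as large as a tabular model, and the natural target is space $O(dH)$. Table 1 shows how far existing methods are from it.

| Algorithm | Initial states | Regret in $K$ episodes | Space |
|---|---|---|---|
| LSVI-UCB (Jin et al., 2020) | arbitrary | $\sqrt K$ | $d^2H+dAHK$ |
| LSVI-UCB with restarts (John et al., 2024) | arbitrary | $K^{1-\rho/2}$ | $d^2H+dAHK^{\rho}$ |
| S⁴Q-learning (Zanette and Wainwright, 2022) | i.i.d. | $\sqrt K$ | $d^3H^2$ |
| **Q-VirtualReset (this work)** | arbitrary, pre-assigned | $K^{24/25}$ | $dH$ |

*Table 1: Algorithms for linear MDPs. Logarithms are omitted, as are factors polynomial in $d$ and $H$ in the regret column.*

Two obstacles stand in the way.

**Forgetting.** A tabular update changes one entry. A linear update changes predictions everywhere, and it changes the regression targets of all earlier steps. The usual remedy is to refit on old data, either stored or regenerated by replaying old policies.

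**No distribution to return to.** Regenerating data requires a fixed initial distribution. Under adversarial initial states, even waiting for an earlier distribution to reappear can take too long. For example, take $2m$ disjoint regions indexed by $[m]\times\{0,1\}$. Let episode $k$ enter region $(i,k_i)$ for a uniformly random $i$, where $k_i$ is the $i$-th binary digit of $k$. By induction on $m$, the episodes $0,\dots,2^m-1$ contain at most $m$ disjoint intervals that each offer all the regions of a given episode.

### 1.2 Summary of contributions

**Theorem 1 (informal).**

*(a) Linear MDPs can be learned with $O(dH)$ space and polynomially many episodes, from any pre-assigned sequence of initial states.*

*(b) MDPs with a linear optimal Q-function and low-rank transitions can be learned from polynomially many episodes, but not with memory polynomial in $d$ and $H$.*

To our knowledge, part (a) is the first polynomial guarantee for linear MDPs with memory subquadratic in $d$ and no coverage assumption. Its key observation is that a *single feature vector* met after the first step almost always recurs in a useful sense, even though an entire distribution may not. It does not give optimal regret: our exponent is far from $1/2$.

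Part (b) shows that covariance matrices, ensembles and other summaries of size $\mathrm{poly}(d,H)$ cannot in general replace a replay buffer. Supervised regression with the same norm bounds has no such barrier, since stochastic gradient descent solves it in linear space.

### 1.3 Related works

**Algorithms.** The closest work is Zanette and Wainwright (2022), who replace experience replay by policy replay. Our planner combines policy covers (Agarwal et al., 2020), the known-state argument of Kearns and Singh (2002), and feature matching (Abbeel and Ng, 2004; Ziebart et al., 2008).

Our reweighting recursion is the constrained least-mean-squares filter of Frost (1972), and related weights are used for debiasing by Deshpande et al. (2018). Its analysis uses the fact that the state distributions of a linear MDP share a dominating measure, as in the coverability theory of Xie et al. (2023). The outer loop resembles learning from cost-to-go labels (Ross and Bagnell, 2014).

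**Lower bounds.** Our hard MDPs adapt the geometric decay of values from Weisz et al. (2021) and Wang et al. (2021). Their instances are hard even with unlimited memory. Ours have low Bellman rank and are therefore statistically easy (Jiang et al., 2017; Jin et al., 2021; Du et al., 2021).

The memory argument follows the truncation and potential method of Raz (2017) and Garg et al. (2018). We give a full proof because our sample distribution depends on both the secret and the learner's actions. Memory lower bounds are also known for regression (Sharan et al., 2019) and for convex feasibility and optimization (Blanchard, 2024; Menart et al., 2026; Yu and Blanchard, 2026). Sun et al. (2019) separate model-free from model-based learning by restricting what the learner observes, rather than what it stores.

## 2 Problem formulation

**Episodic MDPs.** An MDP has a measurable state space, $A\ge2$ actions, horizon $H\ge2$, transition kernels $P_h$ and deterministic rewards $r_h\in[0,1]$. We write $V_h^\pi$, $V_h^\star$ and $Q_h^\star$ for the usual value functions. The initial states $s_1^1,\dots,s_1^K$ are chosen in advance by an adversary who knows the algorithm and the MDP, and are revealed one at a time. The expected regret is

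$$
\mathsf{Regret}(K)=\mathbb E\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\sum_{h=1}^H r_h(s_h^k,a_h^k)\Big).
$$

**Linear structure.** The learner knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi(s,a)\|\le1$, where $\|\cdot\|$ is the Euclidean norm. The MDP is *linearly realizable* if $Q_h^\star=\phi^\top\theta_h^\star$ for all $h$. It is a *linear MDP* (Jin et al., 2020) if

$$
r_h=\phi^\top\vartheta_h,\qquad P_h(\cdot\mid s,a)=\phi(s,a)^\top\mu_h(\cdot),
$$

where $\|\vartheta_h\|\le\sqrt d$ and $\mu_h$ is a vector of signed measures with $\|\int g\,d\mu_h\|\le\sqrt d$ whenever $|g|\le1$. A linear MDP is linearly realizable with $\|\theta_h^\star\|\le H\sqrt d$. Taking $g=1$ also gives $\|\phi(s,a)\|\ge1/\sqrt d$.

**Exploratory actions.** Fix a policy $\xi$ and a number $\nu\ge1$ such that

$$
\max_a\big(w^\top\phi(s,a)\big)^2\le\nu\,\mathbb E_{a\sim\xi(\cdot\mid s)}\big(w^\top\phi(s,a)\big)^2\qquad\text{for all }s,w. \tag{1}
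$$

The uniform policy gives $\nu=A$. An optimal design on the current state's features gives $\nu=d$ (Kiefer and Wolfowitz, 1960).

**Memory.** Memory is what the learner carries from one time step to the next. In the upper bound we count real numbers, as in the tabular literature. In the lower bound we count bits, and we allow unlimited computation and free access to the feature map, the clock and random bits.

**Notation.** We abbreviate $\phi_h=\phi(s_h,a_h)$ and write $e_i$ for the $i$-th basis vector. A mixture of policies draws one component and follows it for the rest of the episode. The policy $\pi\circ_h\xi$ follows $\pi$ before step $h$ and $\xi$ from step $h$ on.

## 3 Algorithm and theoretical guarantees

### 3.1 The proposed algorithm: Q-VirtualReset

The algorithm maintains one linear Q-function and usually acts greedily. Once per epoch it selects a random state-action pair, called the *probe*. It spends a small fraction of the remaining episodes estimating $Q^\star$ at the probe, and then takes one gradient step. Since these steps all aim at the fixed vectors $\theta_h^\star$, a potential argument controls forgetting.

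Let $\pi^{\rm g}$ be greedy with respect to $\phi^\top\theta_h$. Let $\pi^{\rm in}$ agree with $\pi^{\rm g}$, except that its first action is drawn from $\xi$ with probability $1/2$. The parameters are listed in (3) below.

**Algorithm 1: Q-VirtualReset.** Initialize $\theta_h=0$ for all $h$. In each epoch of $L$ episodes:

1. Draw $\ell\in[H]$ and $k_0\in[L]$ independently and uniformly.
2. In episode $k_0$, run $\pi^{\rm in}\circ_\ell\xi$. Store $x=\phi_\ell$ and the reward $r$ at step $\ell$.
3. Form a label $y$.
   - If $\ell=1$, set $y=r+\max_a\phi(s_2,a)^\top\theta_2$.
   - If $\ell=H$, set $y=r$.
   - Otherwise start Algorithm 2 on steps $\ell+1,\dots,H$, and answer up to $J$ of its queries by virtual resets. If it returns $\widehat v$ within the epoch, set $y=r+\mathrm{clip}_{[0,H-1]}(\widehat v)$. If not, set $y=0$.
4. Run $\pi^{\rm g}$ in all episodes not used above.
5. At the end of the epoch, set $\theta_\ell\leftarrow\theta_\ell+\delta^2(y-x^\top\theta_\ell)x$.

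**Virtual resets.** A *query* consists of a policy $\pi$ and a bounded scalar- or vector-valued function $g$ of the trajectory after step $\ell$. It asks for $\mathbb E^\pi[g]$ when $s_{\ell+1}$ has law $x^\top\mu_\ell$, as if the learner could reset to the probe. An answer $\widehat{\mathbb E}^\pi[g]$ is *accurate* if its error is at most $\tau\sup\|g\|$.

To answer a query, set $w=x/\|x\|^2$, $Z=0$ and $S=0$. Let $\Pi$ be the orthogonal projection onto $x^\perp$. Select each subsequent episode independently with probability $\delta$. In a selected episode, run $\pi^{\rm in}\circ_\ell\xi$ through step $\ell$, continue with $\pi$, observe $g$, and update

$$
c=w^\top\phi_\ell,\qquad w\leftarrow w-c\,\Pi\phi_\ell,\qquad Z\leftarrow Z+c\,\frac{x^\top\phi_\ell}{\|x\|^2},\qquad S\leftarrow S+c\,g. \tag{2}
$$

As soon as $Z\ge Z_0$, return $S/Z$. We call the episodes spent on one query a *block*. The weights $c$ can be negative. Their purpose is to cancel every component of the observed features except the one along $x$.

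**Planning.** The planner works with the fixed initial law supplied by the virtual resets. We renumber its steps from $1$ and describe it for horizon $H$. For a shorter horizon we keep the same parameters, and all bounds remain valid. It stores one softmax policy $\bar\pi_h(a\mid s)\propto\exp(\omega_h^\top\phi(s,a))$, which stands in for a growing collection of exploratory policies. It uses three subroutines.

- $\texttt{fit}(h,Y,u)$. Repeat $n$ times the update $u\leftarrow u+\widehat{\mathbb E}^{\bar\pi\circ_h\xi}[(Y-\phi_h^\top u)\phi_h]$, and return $u$.

- $\texttt{backup}(m,\psi,\kappa)$. Set $\widehat V_m=\psi$. For $h=m-1,\dots,1$, set
$$
u_h=\texttt{fit}\big(h,\kappa r_h+\widehat V_{h+1}(s_{h+1}),0\big),\qquad \widehat V_h(s)=\mathrm{clip}_{[0,H-h+1]}\big(\max_a\phi(s,a)^\top u_h\big).
$$
Return $\widehat v=\widehat{\mathbb E}[\widehat V_1(s_1)]$ and the policy $\widehat\pi$ that is greedy for $\phi^\top u_h$ before step $m$ and plays a fixed action afterwards.

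- $\texttt{distill}(q)$. Let $\bar\phi_\omega(s)$ be the mean feature of the softmax rule with parameter $\omega$. For each $h$, start from $\omega=0$ and query $\widehat g=\widehat{\mathbb E}^q[\bar\phi_\omega(s_h)-\phi_h]$. If $\|\widehat g\|>\gamma/2$, set $\omega\leftarrow\omega-\widehat g/2$ and repeat. Return the softmax policy with the $H$ resulting parameters.

**Algorithm 2: the planner.** Initialize $\bar\pi$ to the uniform policy. For rounds $t=1,\dots,N$:

1. For each $(m,i)\in[H]\times[d]$ in turn:
   - Set $\widehat w=\texttt{fit}(m,0,e_i)$ and $\psi_{m,i}(s)=\mathbf 1\{\max_a|\widehat w^\top\phi(s,a)|>2\beta\}$.
   - Set $(\widehat v,\widehat\pi)=\texttt{backup}(m,\psi_{m,i},0)$.
   - If $\widehat v>3\eta$, set $\bar\pi\leftarrow\texttt{distill}\big(\frac t{t+1}\bar\pi+\frac1{t+1}\widehat\pi\big)$ and begin the next round.
2. If no pair caused an update, return the value computed by $\texttt{backup}(H+1,0,1)$.

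**Parameters.** Given $\varepsilon\in(0,1)$, set

$$
\begin{gathered}
\delta=\frac{\varepsilon}{80\nu H^2},\qquad \eta=\frac{\delta}{7dH^2},\qquad \beta=\frac{\eta}{4dH^2},\qquad n=\Big\lceil\frac{2N\nu H^2}{\eta\beta^2}\Big\rceil,\\
\gamma=\frac1{2nNH\sqrt d},\qquad \tau=\min\Big\{\frac{\beta}{5nH\sqrt d},\frac\gamma8\Big\},\\
J=N\Big\lceil(dH+1)(Hn+1)+H\Big(1+\frac{32\log A}{\gamma^2}\Big)\Big\rceil,\\
Z_0=\frac{4d+32\log(2J/\delta^2)}{\tau^2},\qquad R=\Big\lceil\frac{3dJZ_0}{\delta^5}\Big\rceil,\qquad L=\Big\lceil\frac{d^{3/2}R}{\delta^2}\Big\rceil .
\end{gathered}\tag{3}
$$

Here $N$ is the least positive integer with $N>dH\log_2(1+2n)$, so $N=O(dH\log(dH\nu/\varepsilon))$.

### 3.2 Main results

**Theorem 2.** *Algorithm 1 has space complexity $O(dH)$. In every linear MDP and for every pre-assigned sequence of initial states, it satisfies $\mathsf{Regret}(K)\le\varepsilon K$ whenever*

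$$
K\ge \frac{dHL}{\delta^4}=\varepsilon^{-25}\,\mathrm{poly}\big(d,H,\nu,\log A,\log(1/\varepsilon)\big).
$$

Tuning $\varepsilon$ to $K$ gives the rate in Table 1. With $\nu=d$, the bound depends on the number of actions only through $\log A$. With uniform $\xi$, each episode takes $O(dAH)$ time, and the space bound also covers all scratch work.

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $d,H\ge C$ and $d\le b\le2^{cd}$. There is a family of MDPs, each with its own law of i.i.d. initial states, on the state space $\{0,1\}^b\cup\{\dagger\}$ and with a common $d$-dimensional feature map, such that:*

1. *Each MDP is linearly realizable with $\|\theta_h^\star\|=1$. At every state except the absorbing state $\dagger$, the best action beats all others by at least $1/25$.*
2. *All transitions of each MDP are mixtures of three distributions, and deleting one action leaves a linear MDP.*
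3. *A learner with $O(bd)$ bits finds an optimal policy after $O(d)$ episodes, with probability $1-2^{-\Omega(d)}$.*
4. *For every learner with at most $cbd$ bits and every $K\le2^{c\min\{d,H\}}$, some MDP in the family forces $\mathsf{Regret}(K)\ge K/2$.*

The threshold is thus a buffer of $\Theta(d)$ raw states, however long their descriptions are. The number of actions is $2^{\Theta(d)}$.

**Remark 1.** Learning this family from few samples does not require a specially designed algorithm. For any parameters $(\theta_h)$, with $\theta_{H+1}=0$, the average Bellman error under a policy $\pi$ equals

$$
\mathbb E^\pi[\phi_h]^\top(\theta_h-\theta_h^\star)-\mathbb E^\pi\Big[\max_a\phi(s_{h+1},a)^\top\theta_{h+1}-V_{h+1}^\star(s_{h+1})\Big].
$$

The second term depends on $\pi$ only through three mixture weights, so the Q-type Bellman rank is at most $d+3$. Generic algorithms for this class need $\mathrm{poly}(d,H,1/\varepsilon)$ episodes, regardless of $A$ and $b$ (Jin et al., 2021; Du et al., 2021).

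## 4 Analysis

### 4.1 Key properties of the planner and the virtual resets

The first lemma is deterministic and is proved in Appendix A.

**Lemma 1.** *If all answers are accurate, Algorithm 2 returns after at most $J$ queries. Its output is within $\delta$ of the optimal expected return from its initial law.*

For the next two lemmas, fix an epoch and condition on its past and on $\ell\in\{2,\dots,H-1\}$. Let $D_{k,h}$ be the law of $(s_h,a_h)$ under $\pi^{\rm in}\circ_h\xi$ from the $k$-th initial state of the epoch.

The policy $\pi^{\rm in}$ is constant during the epoch, and the initial states are pre-assigned. We may therefore draw in advance, all independently, the index $k_0$, pairs $z_k\sim D_{k,\ell}$ and selection indicators $\chi_k\sim\mathrm{Bernoulli}(\delta)$. The weights in (2) and the block boundaries depend only on these variables, and not on the queries. In particular, blocks remain well defined after the planner stops.

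**Lemma 2.** *With probability at least $1-\delta^2$, all answers given in the epoch are accurate. Moreover, the weights of every block, finished or not, satisfy $\sum c^2\le3Z_0$.*

**Lemma 3.** *With probability at least $1-3\delta^2$, at least $J$ blocks finish before the epoch ends.*

Both are proved in Appendix B.

### 4.2 Main steps of the proof of Theorem 2

The algorithm stores its Q-function, at most two softmax policies, the vectors $u_h$ of one call to $\texttt{backup}$, and a constant number of other vectors and counters. Each query function involves at most two consecutive steps. This gives the space bound.

Up to logarithms and polynomial factors in $(d,H,\nu,\log A)$, the parameters $n,J,Z_0,L$ have orders $\delta^{-3},\delta^{-6},\delta^{-8},\delta^{-21}$. This gives the stated order of $dHL/\delta^4$.

Each episode has nonnegative expected regret, so we may complete the last epoch with arbitrary initial states. Let $E=\lceil K/L\rceil$, so that $E\ge dH/\delta^4$ and $LE\le2K$. At the start of epoch $j$, define

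$$
\Delta_{j,h}=\theta_h-\theta_h^\star,\qquad \mathcal E_{j,h}=\frac1L\sum_{k=1}^L\mathbb E_{D_{k,h}}\big(\phi^\top\Delta_{j,h}\big)^2 .
$$

Given the past and $\ell=h$, this is the expectation of $(x^\top\Delta_{j,h})^2$.

**Step 1: label errors.** Write $y=x^\top\theta_\ell^\star+\zeta+\zeta'$.

For $\ell\ge2$, take $\zeta'=0$. Lemmas 1–3 give $|\zeta|\le\delta$ with probability at least $1-4\delta^2$, and $|\zeta|\le H$ always. Hence $\mathbb E\zeta^2\le5H^2\delta^2$.

For $\ell=1$, take $\zeta'=V_2^\star(s_2)-(P_1V_2^\star)(s_1,a_1)$. This is bounded by $H$ and has mean zero given $(s_1,a_1)$. Then $|\zeta|\le\max_a|\phi(s_2,a)^\top\Delta_{j,2}|$. Since $\pi^{\rm in}$ starts with $\xi$ with probability $1/2$, inequality (1) gives $\mathbb E\zeta^2\le2\nu\,\mathcal E_{j,2}$, conditionally on the past.

**Step 2: a fixed potential.** Put $p=x^\top\Delta_{j,\ell}$. The update gives

$$
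\|\Delta_{j+1,\ell}\|^2\le\|\Delta_{j,\ell}\|^2-2\delta^2p(p-\zeta-\zeta')+3\delta^4(p^2+\zeta^2+H^2).
$$

Use $2p\zeta\le p^2+\zeta^2$, $\mathbb E[p\zeta']=0$ and $\delta^2\le1/6$. Each step is probed with probability $1/H$, so

$$
\mathbb E\|\Delta_{j+1,h}\|^2-\mathbb E\|\Delta_{j,h}\|^2\le\frac{\delta^2}{2H}\Big(-\mathbb E\,\mathcal E_{j,h}+3\,\mathbb E[\zeta_j^2\mid\ell_j=h]+6H^2\delta^2\Big).
$$

Summing, with $\|\Delta_{1,h}\|^2\le dH^2$ and $E\ge dH/\delta^4$, yields

$$
\sum_j\mathbb E\,\mathcal E_{j,h}\le8H^2\delta^2E+3\sum_j\mathbb E[\zeta_j^2\mid\ell_j=h].
$$

By Step 1, the right side is at most $23H^2\delta^2E$ for $h\ge2$. It is consequently at most $146\nu H^2\delta^2E$ for $h=1$.

**Step 3: regret.** The suboptimality of the greedy policy is

$$
\sum_h\mathbb E^{\pi^{\rm g}}\big[V_h^\star(s_h)-Q_h^\star(s_h,a_h)\big]\le2\sum_h\mathbb E^{\pi^{\rm g}}\max_a|\phi(s_h,a)^\top\Delta_{j,h}|.
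$$

Its state distributions are at most twice those of $\pi^{\rm in}$. By (1) and Jensen's inequality, the greedy episodes contribute at most

$$
2L\sum_{j,h}\mathbb E\sqrt{2\nu\,\mathcal E_{j,h}}\le35\nu H^2\delta LE.
$$

The expected number of other episodes is at most $E(1+\delta L)\le2\delta LE$, and each costs at most $H$. Therefore $\mathsf{Regret}(K)\le37\nu H^2\delta LE\le\varepsilon K$. ∎

### 4.3 Main steps of the proof of Theorem 3

Notation in this subsection and Appendix C is independent of (3). Put

$$
n=\lfloor(d-2)/100\rfloor,\qquad t=\lfloor b/(2n)\rfloor,\qquad\lambda=2^{n/100}.
$$

For suitable $c$ and $C$, the integer $n$ is as large as we wish and $1\le t\le\lambda$.

**Step 1: construction.** The actions are the $A=2^n-1$ nonzero elements of $\mathbb F_{2^n}$. Choose unit vectors $v_a\in\mathbb R^{d-2}$ with $|v_a^\top v_{a'}|\le1/5$ for $a\ne a'$. Normalized random sign vectors fail with probability at most $A^2e^{-(d-2)/50}<1$, so such vectors exist.

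Let $\mathsf c(a)\in\mathbb F_2^b$ be $(a,a^2,\dots,a^{2t})$, written in a binary basis and padded with zeros. For $s\in\mathbb F_2^b$, define

$$
u_s(a)=(-1)^{s\cdot\mathsf c(a)}.
$$

By the Vandermonde determinant, any $2t$ distinct vectors $\mathsf c(a)$ are linearly independent. For uniform $s$, the signs $u_s(a)$ are thus uniform and $2t$-wise independent.

Call the states in $\mathbb F_2^b$ *live*. Set $m(s,a)=1+u_s(a)/5$ for live $s$, and $m(\dagger,a)=0$. The features are

$$
\phi(s,a)=\frac12\Big(1,\ \frac{m(s,a)}{\sqrt2},\ \frac{m(s,a)}{\sqrt2}\,v_a\Big).
$$

The family is indexed by a secret action $\alpha$. Put $\theta^\star=(0,1,v_\alpha)/\sqrt2$, so that

$$
\phi(s,a)^\top\theta^\star=\tfrac14m(s,a)(1+v_a^\top v_\alpha).
$$

For $|\rho|\le1$, let $U_\rho$ be the law on live states with density $1+\rho\,u_s(\alpha)$ relative to the uniform law. Initial states are drawn from $U_1$. The state $\dagger$ is absorbing with reward zero. At a live state $s$:

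- If $a=\alpha$ or $h=H$, the reward is $\phi(s,a)^\top\theta^\star$ and the next state is $\dagger$.
- Otherwise the reward is zero. With probability $m(s,a)/2$ the next state is drawn from $U_{5v_a^\top v_\alpha}$, and with the remaining probability it is $\dagger$.

**Step 2: claims 1–3.** At a live state,

$$
\phi(s,\alpha)^\top\theta^\star=\tfrac12m(s,\alpha)\ge\tfrac25,\qquad \phi(s,a)^\top\theta^\star\le\tfrac9{25}\quad(a\ne\alpha).
$$

Clearly $Q_H^\star=\phi^\top\theta^\star$. Suppose $Q^\star_{h+1}=\phi^\top\theta^\star$. Then $V^\star_{h+1}(s)=m(s,\alpha)/2$, whose mean under $U_{5v_a^\top v_\alpha}$ is $(1+v_a^\top v_\alpha)/2$. Multiplying by the survival probability gives $Q_h^\star(s,a)=\phi(s,a)^\top\theta^\star$ for $a\ne\alpha$. The case $a=\alpha$ holds by definition, so claim 1 follows by induction.

Every transition is a mixture of $U_1$, $U_{-1}$ and the point mass at $\dagger$. Take $h<H$, $a\ne\alpha$ and $|g|\le1$. Let $g_0$ and $g_1$ be the uniform means of $g(s)$ and $g(s)u_s(\alpha)$ over live states. Then

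$$
P_hg=\phi^\top\big(2g(\dagger),\ \sqrt2\,(g_0-g(\dagger)),\ 5\sqrt2\,g_1v_\alpha\big).
$$

The coefficient is linear in $g$ and has norm below $8\le\sqrt d$. The rewards of these actions and the last transition are also linear, which proves claim 2.

For claim 3, store $2n$ initial states. All satisfy $u_s(\alpha)=1$, while any other action passes this test with probability $2^{-2n}$. A union bound identifies $\alpha$ with probability at least $1-2^{-n}$.

**Step 3: a memory lemma.** The following is proved in Appendix C.

**Lemma 4.** *Let $\alpha$ be uniform and $n$ sufficiently large. Consider a process $(W_i)_{0\le i\le\lambda}$, with $W_0$ fixed, in which each $W_i$ takes at most $2^{tn^2/400}$ values. Given $W_i=w$, a fresh state $s$ is drawn from $U_{\rho_{i,w}(\alpha)}$, where the functions $\rho_{i,w}$ are arbitrary with $|\rho_{i,w}|\le1$. Then $W_{i+1}$ is generated from $(w,s)$ by a Markov kernel that does not depend on $\alpha$. For any maps $a_i$ from values of $W_i$ to actions,*

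$$
\mathbb P\big(a_i(W_i)=\alpha\text{ for some }1\le i\le\lambda\big)\le3/\lambda.
$$

**Step 4: claim 4.** Take $\alpha$ uniform. By fixing its random bits, we may assume the learner is deterministic. For small $c$, its memory has at most $tn^2/500$ bits.

Consider an auxiliary environment in which all rewards are zero and action $\alpha$ behaves like any other action, with $U_0$ as its live successor law. Couple it with the true environment. The two agree until the learner plays $\alpha$ at a live state or is at a live state at step $H$. Let $\mathcal B$ be the event that either happens within $K$ episodes.

Continue the auxiliary process arbitrarily after $K$ episodes. Let $W_i$ record:

- the episode, step and action at the $i$-th live state;
- whether that episode survives the transition;
- the learner's memory just before the next live state is revealed.

For $i\le\lambda$ there are at most $2\lambda^2\,2^{n+tn^2/500}\le2^{tn^2/400}$ such records. The survival probability $m(s,a)/2$ does not depend on $\alpha$. The next live state has law $U_\rho$, where $\rho=1$ if it starts an episode and $\rho=5v_a^\top v_\alpha\mathbf 1\{a\ne\alpha\}$ otherwise. Lemma 4 therefore applies.

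Survival probabilities are at most $3/5$, so an episode has at most $5/2$ live states in expectation. Markov's inequality and a union bound give

$$
\mathbb P(\mathcal B)\le K(3/5)^{H-1}+\frac{5K}{2\lambda}+\frac3\lambda\le\frac16
$$

for suitable $c$ and $C$. Every initial state has optimal value $3/5$, no episode pays more than $3/5$, and no reward is earned outside $\mathcal B$. The regret averaged over $\alpha$ is thus at least $\frac35\cdot\frac56K=K/2$. ∎

## 5 Discussion

The memory efficiency of tabular Q-learning extends to linear MDPs at a polynomial cost in samples, with no distributional assumption on the initial states. It does not extend to all statistically tractable problems with a linear optimal Q-function: one exceptional action is enough to force a buffer of raw states. Three questions remain open.

- **The regret exponent.** We have not optimized the exponent $24/25$, and we do not determine the best rate achievable with $O(dH)$ space.
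- **Adaptive adversaries.** The proof of Theorem 2 allows the initial states of each epoch to depend on all earlier epochs. It does not cover an adversary who detects the probe and avoids it for the rest of the same epoch.
- **Few actions.** Theorem 3 uses exponentially many actions. We do not know whether a similar separation holds with a constant number.

## Appendix A: Proof of Lemma 1

For a policy $\pi$, let $\Sigma_h(\pi)=\mathbb E^{\pi\circ_h\xi}[\phi_h\phi_h^\top]$. Within a round, define

$$
G_h=\big(I-\Sigma_h(\bar\pi)\big)^n,\qquad \sigma_h(s)=\max_a\|G_h\phi(s,a)\|_\infty.
$$

These quantities are used only in the analysis. Call $s$ *uncertain at step $h$* if $\sigma_h(s)>3\beta$.

**Step 1: the subroutine $\texttt{fit}$.** In every call, the starting vector has $\|u^0\|\le1$. The target satisfies $|Y|\le H$ and $\mathbb E[Y\mid s_h,a_h]=\phi_h^\top\theta$ for some $\|\theta\|\le H\sqrt d$. The iterates obey

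$$
u^{j+1}-\theta=(I-\Sigma_h(\bar\pi))(u^j-\theta)+\mathrm{err}_j,\qquad\|\mathrm{err}_j\|\le\tau(H+\|u^j\|).
$$

Since $0\preceq\Sigma_h\preceq I$ and $5nH\sqrt d\,\tau\le\beta\le1$, induction gives $\|u^j\|\le2H\sqrt d+2$ and $\|\mathrm{err}_j\|\le5H\sqrt d\,\tau$. Hence

$$
\|u^n-\theta-G_h(u^0-\theta)\|\le\beta. \tag{4}
$$

For $\texttt{fit}(m,0,e_i)$, take $\theta=0$. Then $\|\widehat w-G_me_i\|\le\beta$, and symmetry of $G_m$ gives

$$
\{\sigma_m>3\beta\}\subseteq\bigcup_i\{\psi_{m,i}=1\},\qquad\{\psi_{m,i}=1\}\subseteq\{\sigma_m>\beta\}. \tag{5}
$$

The first inclusion is used only in a round in which all tests are run.

For calls with $u^0=0$, at a state that is not uncertain, (4) gives for every action

$$
|\phi^\top(u^n-\theta)|\le3\beta\|\theta\|_1+\beta\le4dH\beta=\eta/H. \tag{6}
$$

**Step 2: the subroutine $\texttt{backup}$.** Let $X=\sum_{h<m}\kappa r_h+\psi(s_m)\in[0,H]$. Let $h_\circ$ be the first step before $m$ at which the state is uncertain, with $h_\circ=m$ if there is none.

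The quantity $\kappa r_h+P_h\widehat V_{h+1}$ lies in the clipping interval. At a state that is not uncertain, (6) therefore gives

$$
\widehat V_h(s)\ge(\kappa r_h+P_h\widehat V_{h+1})(s,a)-\eta/H
$$

for every $a$. For the greedy action, the reverse inequality holds with $+\eta/H$. Sum these inequalities up to the stopping time $h_\circ$, using $0\le\widehat V\le H$ and nonnegativity of rewards. For every policy $\pi$,

$$
\mathbb E^\pi[X\mathbf 1\{h_\circ=m\}]-\eta\ \le\ \mathbb E\widehat V_1(s_1)\ \le\ \mathbb E^{\widehat\pi}[X]+H\,\mathbb P^{\widehat\pi}(h_\circ<m)+\eta. \tag{7}
$$

In addition, $|\widehat v-\mathbb E\widehat V_1(s_1)|\le H\tau\le\eta$.

**Step 3: the subroutine $\texttt{distill}$.** The queried expectation is the gradient of

$$
F_h(\omega)=\mathbb E^q\Big[\log\sum_ae^{\omega^\top\phi(s_h,a)}-\omega^\top\phi_h\Big].
$$

This function is nonnegative, with $F_h(0)=\log A$ and $\nabla^2F_h\preceq I$. Each answer has error at most $2\tau\le\gamma/4$. If $\|\widehat g\|>\gamma/2$, then $\widehat g^\top\nabla F_h\ge\|\widehat g\|^2/2$, so the update decreases $F_h$ by at least $\|\widehat g\|^2/8\ge\gamma^2/32$. The loop thus stops within $1+32\gamma^{-2}\log A$ queries, at a point $\omega_h$ with $\|\nabla F_h(\omega_h)\|\le\gamma$.

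Let $\pi'$ be the returned policy, and put

$$
\mathrm{dist}_h(\pi',q)=\sup_{|g|\le1}\big|\mathbb E^{\pi'}g(s_h)-\mathbb E^qg(s_h)\big|.
$$

For $|g|\le1$, write $P_hg=\phi^\top\vartheta$, where $\|\vartheta\|\le\sqrt d$ and $|\phi^\top\vartheta|\le1$. Then

$$
(\mathbb E^{\pi'}-\mathbb E^q)\,g(s_{h+1})=(\mathbb E^{\pi'}-\mathbb E^q)\big[\bar\phi_{\omega_h}(s_h)^\top\vartheta\big]+\nabla F_h(\omega_h)^\top\vartheta.
$$

Hence $\mathrm{dist}_{h+1}\le\mathrm{dist}_h+\sqrt d\,\gamma$. The initial laws agree, so

$$
\mathrm{dist}_h(\pi',q)\le H\sqrt d\,\gamma=\frac1{2nN}\qquad\text{for all }h. \tag{8}
$$

This holds although $q$ need not be close to any softmax policy.

**Step 4: the number of rounds.** Suppose that all $N$ rounds cause an update. Let $\pi_0$ be the uniform policy and $\pi_t$ the policy added in round $t$. Define

$$
\Lambda_{t,h}=I+\frac nN\sum_{j=0}^t\Sigma_h(\pi_j).
$$

By (8) and induction, the policy $\bar\pi$ of round $t$ is within $1/(2n)$, in every $\mathrm{dist}_h$, of the uniform mixture of $\pi_0,\dots,\pi_{t-1}$. Therefore $I+n\Sigma_h(\bar\pi)\succeq\frac12\Lambda_{t-1,h}$. Since $(1-z)^{2n}\le(1+nz)^{-1}$ on $[0,1]$, we obtain $G_h^2\preceq2\Lambda_{t-1,h}^{-1}$.

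The test that caused the update has $\mathbb E\widehat V_1(s_1)>2\eta$. By (5) and the upper bound in (7),

$$
\sum_h\mathbb P^{\pi_t}\big(\sigma_h(s_h)>\beta\big)\ge\eta/H.
$$

Choose an $h$ whose term is at least $\eta/H^2$. By (1),

$$
\mathrm{tr}\big(\Lambda_{t-1,h}^{-1}\Sigma_h(\pi_t)\big)\ge\frac12\,\mathbb E^{\pi_t\circ_h\xi}\|G_h\phi_h\|^2\ge\frac{\eta\beta^2}{2\nu H^2}\ge\frac Nn.
$$

Because $\det(I+B)\ge1+\mathrm{tr}\,B$ for $B\succeq0$, it follows that $\det\Lambda_{t,h}\ge2\det\Lambda_{t-1,h}$. None of these determinants decreases, and $I\preceq\Lambda_{t,h}\preceq(1+2n)I$. Thus $2^N\le(1+2n)^{dH}$, contradicting the choice of $N$.

The planner therefore returns. A round contains at most $dH+1$ evaluations, each using at most $Hn+1$ queries, and at most one distillation. The total is at most $J$.

**Step 5: accuracy.** In the last round, every test has $\mathbb E\widehat V_1(s_1)\le4\eta$. By the lower bound in (7), every policy satisfies

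$$
\mathbb P^\pi\big(\psi_{m,i}(s_m)=1\text{ and no earlier state is uncertain}\big)\le5\eta.
$$

By (5) and a union bound, every policy meets an uncertain state with probability at most $5dH\eta$. Apply (7) to the final call, using an optimal policy for the lower bound. The error in $\widehat v$ is at most $5dH^2\eta+2\eta\le\delta$. ∎

## Appendix B: Proofs for the virtual resets

### B.1 Proof of Lemma 2

Within a block, write $w=x/\|x\|^2+e$, where $e\perp x$ and initially $e=0$. One update changes $\|e\|^2$ by

$$
-2c\,e^\top\phi_\ell+c^2\|\Pi\phi_\ell\|^2\le-c^2+2c\,\frac{x^\top\phi_\ell}{\|x\|^2}.
$$

Sum this inequality, and also decompose each feature along $x$ and $x^\perp$. At every point of the block,

$$
\|e\|^2+\sum c^2\le2Z,\qquad\sum c\,\phi_\ell=Zx-e. \tag{9}
$$

Before any update we have $Z<Z_0$, and the new weight satisfies $c^2\le\|w\|^2\le d+\|e\|^2$. Hence $\sum c^2\le2Z_0+d\le3Z_0$ after the update, proving the second claim.

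Now condition on $k_0$, all $(z_k,\chi_k)$, and the outcomes of earlier blocks. The current query and its weights are then fixed. Normalize $\sup\|g\|=1$, and put

$$
\Theta=\int\mathbb E^\pi[g\mid s_{\ell+1}=s]\,d\mu_\ell(s)^\top.
$$

The definition of a linear MDP gives $\|\Theta\|_{\rm op}\le\sqrt d$. The correct answer is $\Theta x$, and the observations $g_k$ are independent with means $\Theta\phi(z_k)$. By (9),

$$
\frac SZ-\Theta x=\frac1Z\sum_kc_k\big(g_k-\Theta\phi(z_k)\big)-\frac{\Theta e}Z.
$$

We use the vector Hoeffding inequality (Pinelis, 1994, Theorem 3.5): independent mean-zero Euclidean vectors with $\|X_k\|\le b_k$ satisfy

$$
\mathbb P\Big(\Big\|\sum_k X_k\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_k b_k^2}\Big).
$$

Here $b_k=2|c_k|$, so $\sum b_k^2\le8Z$. With probability at least $1-\delta^2/J$, the error is therefore at most

$$
\frac{4\sqrt{\log(2J/\delta^2)}+\sqrt{2d}}{\sqrt Z}\le\tau.
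$$

A union bound over at most $J$ answers completes the proof. ∎

### B.2 Proof of Lemma 3

Write $D_k=D_{k,\ell}$ and $C_k=\mathbb E_{D_k}[\phi\phi^\top]$. Say that episode $k$ *excites* a pair $z$ if

$$
C_k\succeq\frac{\delta^2}d\,\phi(z)\phi(z)^\top.
$$

**Step 1: the probe is excited by its own episode.** Under $D_k$, the feature lies in the range of $C_k$ almost surely, and $\mathbb E[\phi^\top C_k^+\phi]\le d$, where $C_k^+$ is the pseudoinverse. By Markov's inequality, episode $k_0$ excites $z_{k_0}$ with probability at least $1-\delta^2$.

**Step 2: it is excited many more times.** Since $\ell\ge2$, every $D_k$ is dominated by the same measure

$$
\bar D(ds,a)=\sum_{i=1}^d|\mu_{\ell-1,i}|(ds)\,\xi(a\mid s),
$$

whose mass is at most $d^{3/2}$. Let $\mathcal L_k$ be the set of pairs excited by episode $k$ and by fewer than $R$ later episodes of the epoch. Each pair belongs to at most $R$ of these sets. Therefore

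$$
\mathbb P(z_{k_0}\in\mathcal L_{k_0})=\frac1L\sum_kD_k(\mathcal L_k)\le\frac1L\sum_k\bar D(\mathcal L_k)\le\frac{d^{3/2}R}L\le\delta^2.
$$

**Step 3: excitation forces progress.** Condition on a probe that is excited by at least $R$ later episodes. For $k>k_0$, let $I_k$ indicate that fewer than $J$ blocks have finished before episode $k$. Let $w_k$ be the current vector $w$, and put $c_k=w_k^\top\phi(z_k)$.

Both $I_k$ and $w_k$ are independent of $(z_k,\chi_k)$. Since $w_k^\top x=1$, an exciting episode has $w_k^\top C_kw_k\ge\delta^2/d$. The bound on the weights in Lemma 2 now gives

$$
3JZ_0\ge\mathbb E\sum_{k>k_0}I_k\chi_kc_k^2=\delta\,\mathbb E\sum_{k>k_0}I_k\,w_k^\top C_kw_k\ge\frac{\delta^3R}d\,\mathbb P(\text{fewer than }J\text{ blocks finish}).
$$

The last probability is at most $\delta^2$ by (3). Adding the three failure probabilities proves the lemma. ∎

## Appendix C: Proof of Lemma 4

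For functions of an action, write $\langle f,g\rangle=A^{-1}\sum_af(a)g(a)$ and $\|f\|_2^2=\langle f,f\rangle$. Let $\mathbb P_\alpha$ be the law of the process with secret $\alpha$, and $\mathbb P_0$ its law when all samples are uniform. Values with $\mathbb P_0$-probability zero also have $\mathbb P_\alpha$-probability zero and can be ignored.

**Step 1: truncation.** Define recursively

$$
f_{i,w}(\alpha)=\frac{\mathbb P_\alpha(W_i=w,\text{ not stopped before }i)}{\mathbb P_0(W_i=w)}.
$$

Call $(i,w)$ *informed* if $\|f_{i,w}\|_2>\lambda$. Stop the process at $(i,w)$ if this pair is informed or if $f_{i,w}(\alpha)>\lambda^4$. Let $\widetilde f_{i,w}$ equal $f_{i,w}$ where the process does not stop, and zero elsewhere. Then $f_{0,W_0}=1$ and

$$
f_{i+1,w'}=\mathbb E_0\big[\widetilde f_{i,W_i}\,(1+\rho_{i,W_i}u_s)\ \big|\ W_{i+1}=w'\big]. \tag{10}
$$

In particular, $0\le f_{i,w}\le2\lambda^4$.

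At an uninformed pair, $\langle f,\mathbf 1\{f>\lambda^4\}\rangle\le\lambda^{-2}$. So at each time, stopping at an uninformed pair has probability at most $\lambda^{-2}$. Guessing correctly without having stopped has probability at most $\lambda^4/A\le\lambda^{-2}$. Over all times, these events contribute at most $2/\lambda$.

**Step 2: each informed pair is very unlikely.** Fix an informed pair $(j,w^\ast)$, and put $g=f_{j,w^\ast}/\|f_{j,w^\ast}\|_2$. Then $0\le g\le2\lambda^3$ and $\langle1,g\rangle\le1$. With $q=tn/2\le\lambda^2$, define

$$
\Phi_i=\mathbb E_0\big(1+\langle f_{i,W_i},g\rangle\big)^q,\qquad\text{so that }\Phi_0\le2^q.
$$

By (10) and Jensen's inequality,

$$
\Phi_{i+1}\le\mathbb E_0\big(1+\langle\widetilde f_{i,W_i},g\rangle+Y\big)^q,\qquad Y=\langle u_s,\rho_{i,W_i}\widetilde f_{i,W_i}\,g\rangle.
$$

Under $\mathbb P_0$, the sample $s$ is uniform and independent of $W_i$. Also $|\rho\widetilde fg|\le2\lambda^7$. By $2t$-wise independence, the $2t$-th conditional moment of $Y$ is the same as for fully independent signs. Khintchine's inequality bounds it by $(8t\lambda^{14}/A)^t$. Since $t\le\lambda$ and $A\ge\lambda^{100}/2$,

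$$
\mathbb P_0\big(|Y|>\lambda^{-4}\mid W_i\big)\le(8t\lambda^{22}/A)^t\le\lambda^{-70t}.
$$

We always have $|Y|\le\langle\widetilde f,g\rangle\le\langle f,g\rangle$. Using $2^q=\lambda^{50t}$, we obtain

$$
\Phi_{i+1}\le\Phi_i\big[(1+\lambda^{-4})^q+2^q\lambda^{-70t}\big]\le\Phi_i(1+3\lambda^{-2}).
$$

For large $n$, this gives $\Phi_j\le2^{q+1}$. On the other hand, $\langle f_{j,w^\ast},g\rangle>\lambda$. Hence

$$
\mathbb P_0(W_j=w^\ast)\le2(2/\lambda)^q.
$$

**Step 3: union bound.** Under the true law, the probability of reaching $(j,w^\ast)$ without having stopped earlier is at most $2\lambda^4$ times this quantity. There are at most $\lambda\,2^{tn^2/400}$ informed pairs, so their total probability is at most

$$
4\lambda^5\,2^{\,tn^2/400+tn/2-tn^2/200}\le1/\lambda
$$

for large $n$. Together with Step 1, this proves the lemma. ∎
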